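# Detecting granular time series in unobserved networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A series is granular when its own shocks move the whole cross-section. We study the detection of such series when the panel is generated by an unobserved linear network with latent common factors. The network may be dense and may contain cascades and feedback loops. We require its absolute row sums to be at most a constant smaller than one, and the idiosyncratic shocks to be independent and non-Gaussian. We show that semidefinite programming recovers the response of the panel to every idiosyncratic shock that spreads less widely than the factors do. With pervasive factors, and under tail and mixing conditions, the largest error is of order $\sqrt{\log n/T}+1/n$, and the first term is minimax optimal. When a fixed gap separates granular from non-granular series, the granular set, which may be empty, is recovered exactly from a number of periods polylogarithmic in $n$. For serially independent data with skewed shocks we also obtain confidence intervals. In contrast, the covariance matrix does not determine the granular set, and individual links cannot be estimated consistently when $T=o(n)$.

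*JEL classification:* C33, C38

*Keywords:* Granularity, Network models, Factor models, Higher-order cumulants, Minimax rates

## 1. Introduction

Gabaix (2011) and Acemoglu et al. (2012) argue that shocks to a few firms or sectors can move an entire economy. Brownlees and Mesters (2021) ask whether these entities can be found from a panel of time series alone. They give a positive answer for a triangular model, in which the granular series act directly on the others and receive nothing in return. Their procedure ranks the column norms of the inverse sample covariance matrix. It needs more periods than series, and at least one granular series.

In the theories that motivate the question, influence travels through a network. A sector can be granular while having a single customer, if that customer supplies everyone else, and its shocks can return to it through its own suppliers. In this paper we address the detection problem in such a network when no link is observed.

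We consider a panel in which each series depends linearly on the other series, on observed controls, on latent factors and on its own shock. The only restriction on the network is that the absolute weights that each series places on the others sum to at most $\alpha<1$. In a production economy this is a bound on the share of intermediate inputs. The shocks are independent and non-Gaussian. We show that the problem has no solution when they are Gaussian.

Our methodology starts from the fact that an idiosyncratic shock has its largest effect on the series in which it originates. We express this property through linear matrix inequalities on an array of cumulants. Isolating one shock, which is ordinarily a non-convex problem, then becomes a semidefinite program. Our main result (Theorem 1) bounds the largest error in the recovered responses in terms of the largest error in the cumulants, with a constant that depends neither on the number of series nor on the number of factors.

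Common factors are distinguished from granular shocks by how widely their effects spread. We do not estimate the factors or their number. The response to a shock is recovered if it is strictly narrower than the response to every combination of factors, and identification can fail at equality. With pervasive factors this comparison is not needed for selecting the granular set.

These results give an error of order $\sqrt{\log n/T}$, plus a term that is $1/n$ for pervasive factors (Theorem 2). A lower bound matches the first term (Theorem 3). In particular, for serially independent data with pervasive factors, order $\tau^{-2}\log n$ periods are necessary and sufficient to separate series with influence at least $\tau$ from series with influence at most $\tau/2$, for $\tau$ between a multiple of $1/n$ and a small constant.

The closest econometric work is Kapetanios et al. (2021), who allow $n>T$ and an empty granular set but rely on second moments. Pesaran and Yang (2020) study dominant units in an observed network. In statistics, Wang and Drton (2020) use non-Gaussianity in high dimensions, for acyclic networks of small in-degree without latent factors. To our knowledge, no earlier method recovers the responses of a dense cyclic network from logarithmically many observations in polynomial time, even without factors.

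Section 2 states the problem. Section 3 develops the methodology and its properties. Section 4 compares it with other methods and Section 5 concludes. All proofs are in Appendix A.

## 2. The granular detection problem

We observe an $n$-dimensional series $y_t$ and a $p$-dimensional vector of controls $x_t$ for $t=1,\dots,T$. The controls may be lags of $y_t$ or may be absent. The model is
$$
y_t=Wy_t+Ax_t+\Lambda f_t+\epsilon_t, \tag{1}
$$
where $f_t$ contains $r$ latent factors and all variables have mean zero. The matrices $W$, $A$, $\Lambda$ and the number $r$ are unknown. We write $z_t=(y_t',x_t')'$ and $N=n+p$, and $\lambda_i'$ for row $i$ of $\Lambda$. The triangular structure of Brownlees and Mesters arises when only the lower left block of $W$ is non-zero.

Our assumptions ensure that the Leontief inverse $L=(I-W)^{-1}$ exists and has a positive diagonal. With $e_j$ the $j$th unit vector, define the *response* to shock $j$ and the *influence* of series $j$ by
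$$
h_j=\frac{Le_j}{L_{jj}},\qquad v_j=\frac1n\sum_{i=1}^n|h_{ij}|. \tag{2}
$$
Thus $h_{ij}$ is the impact on series $i$, through all network paths, of a shock to $j$ that moves series $j$ by one unit. For non-negative $W$, the $v_j$ agree up to bounded factors with the influence vector of Acemoglu et al. (2012).

Given a level $\tau>0$, which may depend on $n$, the *granular set* is $G=\{j:v_j\ge\tau\}$. The panel is *$\tau$-separated* if $v_j\le\tau/2$ for all $j\notin G$. Our aim is to recover $G$, the influences and the responses.

For a vector $g$, we let $\|g\|_{(m)}$ be the average of the $m$ largest values of $|g_i|$. This is a norm, and $v_j=\|h_j\|_{(n)}$. For a matrix or array, $\|\cdot\|_{\max}$ is the largest absolute entry.

## 3. Methodology

### 3.1. Network model

**Assumption 1.** For all $i$, $\sum_j|W_{ij}|\le\alpha<1$ and $\sum_j|A_{ij}|\le C_0$.

**Assumption 2.** There is a fixed integer $\bar q\ge3$ such that:

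(i) Every joint cumulant of order at most $\bar q$ that involves two or more of the blocks $\epsilon_{1t},\dots,\epsilon_{nt},(f_t,x_t)$ is zero.

(ii) The absolute moments of order $\bar q$ of $\epsilon_{it}$, $\lambda_i'f_t$ and $x_{it}$ are at most $C_0$.

(iii) For each $j$, some cumulant of $\epsilon_{jt}$ of order between $3$ and $\bar q$ is at least $c_0>0$ in absolute value.

Assumption 1 leaves the column sums, the number of links and the cycles of the network unrestricted. It does depend on the units of measurement, so the series should not be standardized individually.

Assumption 2(i) holds when the blocks are independent. For $\bar q=3$ it suffices that each block is mean independent of the others, which allows common volatility (see Mesters and Zwiernik, 2024). Dependence within $(f_t,x_t)$ is unrestricted. Part (iii) quantifies non-Gaussianity: any non-Gaussian variable with all moments finite has a non-zero cumulant of some order above two.

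The following property of Leontief inverses is classical.

**Lemma 1.** *Under Assumption 1, the absolute row sums of $L$ are at most $(1-\alpha)^{-1}$, $L_{jj}\ge(1+\alpha)^{-1}$, and $|h_{ij}|\le\alpha$ for $i\ne j$.*

To see how we use it, suppose that $p=r=0$ and that $s_l=\mathrm E\epsilon_{lt}^3\neq0$ for all $l$. The matrices $S_i=\mathrm E(y_{it}y_ty_t')$ satisfy
$$
S_i=L\,\mathrm{diag}(s_1L_{i1},\dots,s_nL_{in})\,L'.
$$
Consider matrices $R$ for which the products $U_i=S_iR$ are the slices of a symmetric three-way array. This linear restriction forces
$$
U_i=L\,\mathrm{diag}(\mu_1L_{i1},\dots,\mu_nL_{in})\,L'
$$
for some weights $\mu_l$. Now impose $-U_j\preceq U_i\preceq U_j$ for all $i$. Taking $i=l$ gives $|\mu_l|L_{ll}\le\mu_lL_{jl}$, so Lemma 1 yields $\mu_l=0$ for every $l\neq j$. Convex constraints therefore remove every shock except the one that originates in series $j$.

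### 3.2. Network model with common factors

Let $\Gamma=L\Lambda$ collect the total effects of the factors.

**Assumption 3.** There are an integer $m\le n$ and constants $\phi,\psi\in(0,1]$ such that, for all $c\in\mathbb R^r$,
$$
\|\Lambda c\|_{(m)}\ge\phi\|\Lambda c\|_\infty,\qquad \|\Gamma c\|_{(m)}\ge\psi\|\Gamma c\|_\infty .
$$

In words, the average effect of a common shock on its $m$ most exposed series is comparable to its largest effect. We call the factors *pervasive* when the assumption holds with $m=n$. This is the case under the usual conditions that $\|\lambda_i\|_2$ is bounded and that the eigenvalues of $\Lambda'\Lambda/n$ and $\Gamma'\Gamma/n$ are bounded away from zero, because $\|g\|_{(n)}\ge\|g\|_2^2/(n\|g\|_\infty)$.

The assumption also allows many weak factors. For example, let each factor load equally on the members of one industry, with disjoint industries of at least $m$ series. Then $\phi=1$, and $\psi=1-2\alpha$ is valid for every network with $\alpha<1/2$. When $r=0$ we take $m=n$ and $\phi=\psi=1$.

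Fix a series $j$ and an order $q\in\{3,\dots,\bar q\}$. Define the $N\times N\times N$ array
$$
S_{ikl}=\mathrm{cum}(z_{it},z_{kt},z_{lt},y_{jt},\dots,y_{jt}),
$$
with $q-3$ copies of $y_{jt}$. Let $\hat S$ be an estimate of it, with slices $\hat S_i=(\hat S_{ikl})_{k,l}$. Choose $M\ge1$ and $a\in[1/m,\psi)$.

Our program has as variables a symmetric $N\times N\times N$ array $U$, an $N\times N$ matrix $R$, and positive semi-definite matrices $V_0,\dots,V_n$. It is
$$
\text{minimize}\quad\max_{i\le N}\|U_i-\hat S_iR\|_{\max} \tag{3}
$$
subject to

(a) $U_{jjj}=1$, $U_i=0$ for $i>n$, and $\|Re_l\|_1\le M$ for all $l$;

(b) $-U_j\preceq U_i\preceq U_j$ for $i\le n$;

(c) $-(V_0+V_i)\preceq U_i\preceq V_0+V_i$ for $i\le n$, and $V_0+m^{-1}\sum_{i=1}^nV_i\preceq aU_j$.

The estimated response is $(U_{ijj})_{i\le n}$. Constraint (a) removes the controls, (b) removes the other idiosyncratic shocks, and (c) removes the factors. The program is always feasible, since $U=e_j^{\otimes3}$ is allowed.

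**Theorem 1.** *Let Assumptions 1, 2(i)–(ii) and 3 hold, and let $\|\hat S-S\|_{\max}\le\Delta$. There is a constant $C$, depending only on $\alpha$, $C_0$, $\bar q$ and $\phi$, such that:*

*(i) Every feasible point of (3) with objective value $\rho$ satisfies*
$$
\max_{i\le n}|U_{ijj}-h_{ij}|\le\frac{C}{\psi-a}\left\{\rho+M\Big(\Delta+\frac1m\Big)\right\}.
$$

*(ii) If $\|h_j\|_{(m)}\le a$, the $q$th cumulant of $\epsilon_{jt}$ is at least $c_0$ in absolute value, and $M\ge C/c_0$, then the optimal value is at most $CM(\Delta+1/m)$.*

*When $r=0$ the terms $1/m$ can be omitted.*

Part (i) says that a small objective value certifies an accurate response, whether or not the shocks are non-Gaussian. Part (ii) says when a small value is attained. By Lemma 1, $\|h_j\|_{(m)}\le\alpha+1/m$. Hence, under Assumption 2(iii), all $n$ responses are covered when $\alpha+1/m\le a<\psi$. Without factors, such an $a$ exists for all large $n$.

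The theorem uses only cumulants of order three and higher. It is therefore unchanged if independent Gaussian noise with an arbitrary covariance matrix is added to the observations.

The requirement that $\|h_j\|_{(m)}$ be strictly below $\psi$ cannot be removed.

**Proposition 1.** *Partition $\{2,\dots,n\}$ into $I_1$ and $I_2$. For $g=1,2$, let $h^{(g)}$ equal $1$ in position $1$, $\alpha$ on $I_g$ and $0$ elsewhere. There are two models with the same distribution of the data, one with $h_1=h^{(1)}$ and one with $h_1=h^{(2)}$. Both satisfy Assumptions 1–3 with $\phi=\alpha$ and $\psi=\min_g\|h^{(g)}\|_{(m)}$.*

With groups of equal size, the response is unidentified at $\|h_1\|_{(m)}=\psi$. With unequal groups and $m=n$, an influence equal to $\psi$ cannot be distinguished from a larger one. For this reason we estimate influences truncated at $a$, which is enough for detection.

### 3.3. Estimation

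**Assumption 4.** The process $(\epsilon_t,f_t,x_t)$ is strictly stationary, and there are positive constants $C_1,C_2,\gamma_1,\gamma_2$ such that:

(i) Any $\bar q$ coordinates of $z_t$ form a process whose strong mixing coefficient at lag $s$ is at most $\exp(-C_1s^{\gamma_1})$.

(ii) Each of $|\epsilon_{it}|$, $|\lambda_i'f_t|$ and $|x_{it}|$ exceeds $s$ with probability at most $\exp(1-(s/C_2)^{\gamma_2})$.

(iii) The number $\gamma$ defined by $\gamma^{-1}=\gamma_1^{-1}+\bar q\gamma_2^{-1}$ is smaller than one.

These conditions are of the type used by Brownlees and Mesters, but mixing is required only of a few series at a time.

**Lemma 2.** *Let Assumption 1 hold and $N\ge3$. In each of the following cases, with probability at least $1-N^{-2}$, all joint cumulants of $z_t$ of order at most $\bar q$ are estimated with error at most $C\sqrt{\log N/T}$.*

*(i) Assumption 4 holds, $T\ge\max\{4,(\log N)^{2/\gamma-1}\}$, and cumulants are computed from sample moments.*

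*(ii) The data are i.i.d. over time, the variables in Assumption 2(ii) have bounded moments of order $2\bar q$, $T\ge C\log N$, and each moment is estimated by a median of block means.*

For each $j$, solve (3) for $q=3,\dots,\bar q$ and keep the solution with the smallest value. Denote that value by $\hat\rho_j$ and the estimated response by $\hat h_j$. For a constant $K$, set
$$
\delta=\sqrt{\frac{\log N}{T}}+\frac1m,\qquad
\hat v_j=\begin{cases}\|\hat h_j\|_{(n)}&\text{if }\hat\rho_j\le K\delta,\\ a&\text{otherwise.}\end{cases} \tag{4}
$$
From here on $a$ is fixed, $M$ is a sufficiently large constant, and $K$ is sufficiently large given $M$. Constants may depend on these choices and on the constants in the assumptions. They do not depend on $n$, $p$, $r$, $m$, $T$ or $\tau$.

**Theorem 2.** *Let Assumptions 1–3 and either case of Lemma 2 hold. With probability at least $1-N^{-2}$:*

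*(i) $\|\hat h_j-h_j\|_\infty\le C\delta$ for every $j$ with $\|h_j\|_{(m)}\le a$.*

*(ii) If $m=n$, or if $\|h_j\|_{(m)}\le a$ for all $j$, then $\max_j|\hat v_j-\min(v_j,a)|\le C\delta$.*

Ranking and selection follow at once. Let $\hat G=\{j:\hat v_j>3\tau/4\}$.

**Corollary 1.** *Let the conditions of Theorem 2(ii) hold and let the panel be $\tau$-separated with $\tau\le a$. If $T\ge C\tau^{-2}\log N$ and $m\ge C/\tau$, then with probability at least $1-N^{-2}$ every granular series is ranked above every non-granular series and $\hat G=G$.*

The set $G$ may be empty, so the corollary also decides whether any granular series exists. Under Assumption 4 with fixed $\tau$ and no controls, order $(\log n)^{2/\gamma-1}$ periods suffice. The corresponding results of Brownlees and Mesters use a power of $n$.

The next result shows that the dependence on $n$, $T$ and $\tau$ is optimal, already in the simplest version of the model.

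**Theorem 3.** *Fix $\alpha\in(0,1)$. Let $p=r=0$, and let the shocks be i.i.d. over $i$ and $t$, each the sum of a standard normal and an independent centered Bernoulli$(1/3)$ variable. Consider non-negative networks satisfying Assumption 1. There is $c>0$ such that, for all large $n$:*

*(i) For every estimator $\tilde v$ there is a network under which $\max_j|\tilde v_j-v_j|\ge c\min\{1,\sqrt{\log n/T}\}$ with probability at least $1/2$.*

*(ii) If $2/n\le\tau\le c$ and $T\le c\tau^{-2}\log n$, every estimator of $G$ is wrong with probability at least $1/2$ under some $\tau$-separated network.*

The bound in (i) also applies to the responses, since $v_j$ is an average of the $|h_{ij}|$.

The procedure consists of $(\bar q-2)n$ semidefinite programs with $O(N^3)$ variables each. The proof of Theorem 1 evaluates the matrix inequalities only at vectors of bounded norm. It is therefore enough to solve the programs to accuracy $1/T$, which takes time polynomial in $N$ and $T$.

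### 3.4. Inference

Consider the effect $\theta=w'h_j$ of series $j$ on an aggregate $w'y_t$, where $w$ is non-random and $\|w\|_1\le1$. The choice $w=e_i$ gives a single response. We treat the case $\bar q=3$ without controls. If $\epsilon_{jt}$ were observed, one could regress $w'y_t$ on $y_{jt}$ using $\epsilon_{jt}^2$ as an instrument. We construct a substitute for this instrument by cross-fitting (Chernozhukov et al., 2018).

Split the sample into two halves. On each half compute $\hat h_j$, $\hat S$ and the sample covariance matrix $\hat\Sigma$, and solve
$$
\min_b\ b'\hat\Sigma b\quad\text{subject to}\quad\|b\|_1\le M,\quad\max_i\|\hat S_ib-\hat h_{ij}\hat h_j\|_\infty\le K'\delta, \tag{5}
$$
where $K'$ is a sufficiently large constant. Let $Z_t=(\hat b'y_t)^2$, with $\hat b$ computed from the half that does not contain $t$. Define
$$
\hat\theta=\frac{\sum_tZ_t\,w'y_t}{\sum_tZ_ty_{jt}},\qquad
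\widehat{\mathrm{se}}^2=\frac{\sum_tZ_t^2(w'y_t-\hat\theta y_{jt})^2}{(\sum_tZ_ty_{jt})^2}.
$$

**Theorem 4.** *Let Assumptions 1–4 hold with $\bar q=3$, $p=0$ and data that are i.i.d. over time. Suppose that $\mathrm{Var}(f_t)=I$, $\Lambda'\Lambda/n\succeq c_0I$, $\|h_j\|_{(m)}\le a$ and $\mathrm E[(w'y_t-\theta y_{jt})^2\epsilon_{jt}^4]\ge c_0$. Let $n,T\to\infty$ with $\lfloor T/2\rfloor\ge(\log n)^{2/\gamma-1}$, $(\log n)^3/T\to0$ and $T/m^3\to0$. Then*
$$
(\hat\theta-\theta)/\widehat{\mathrm{se}}\ \xrightarrow{d}\ \mathcal N(0,1),
$$
*and $\hat\theta$ differs by $o_p(T^{-1/2})$ from the infeasible estimator with instrument $\epsilon_{jt}^2$.*

## 4. Comparison to other methods

### 4.1. Covariance based methods

The column norms of Brownlees and Mesters (2021), the residual variances of Kapetanios et al. (2021) and the hub scores of Sánchez Gómez et al. (2025) are all functions of the covariance matrix. In a network, no such function can identify the granular set.

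**Proposition 2.** *There are $n-1$ models without factors or controls, indexed by $j=2,\dots,n$, that satisfy Assumptions 1 and 2 and have the same covariance matrix. In model $j$, $v_j\ge\alpha^2$, whereas $v_i=1/n$ for $i\notin\{1,j\}$. If the shocks are replaced by Gaussian ones, the models have the same distribution.*

In this example series $1$ is a hub and series $j$ is its only supplier. Second moments cannot tell the supplier from the customers.

Our assumptions and those of Brownlees and Mesters are not nested. They allow Gaussian shocks, correlated non-granular shocks and large loadings, and they obtain identification from the triangular structure together with a strength condition.

### 4.2. Methods that estimate the network

One could instead estimate $W$ and then invert $I-W$. De Paula et al. (2025) identify unknown networks using covariates and estimate them by exploiting sparsity. Without sparsity, the first step requires a long panel.

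**Proposition 3.** *With the shocks of Theorem 3, there are two non-negative networks satisfying Assumption 1, with $W_{21}=\alpha^2$ and $W_{21}=0$ respectively, whose distributions of the sample are within $\sqrt{T/(2(n-2))}$ in total variation.*

Thus a single link cannot be estimated consistently, uniformly over networks, when $T=o(n)$. In the same models, Theorem 2 estimates all $n^2$ responses consistently when $T/\log n\to\infty$.

### 4.3. Independent component methods

Identification through non-Gaussianity is the basis of independent component analysis (Comon, 1994). Lacerda et al. (2008) apply it to cyclic systems, using stability to choose among equivalent models. Drton et al. (2025) treat graphs with disjoint cycles, and Schkoda et al. (2024) use cumulants to handle latent confounders. For unrestricted mixing matrices, Auddy and Yuan (2025) show that estimating the independent directions requires $T$ of order $n$, and of order $n^2$ for low-degree polynomial algorithms. We avoid these requirements by using Assumption 1 and measuring errors entry by entry.

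Two ingredients of (3) have antecedents. The matrices $R$ that make every $S_iR$ symmetric form the center of a cubic form (Harrison, 1975). Pairing an $\ell_1$ bound with an entrywise residual follows Cai et al. (2011). Our contribution is the selection of a single shock through constraints (b) and (c), and the resulting dimension-free bound.

## 5. Conclusion

We have shown that granular series can be detected in an unobserved network with feedback and pervasive factors, given row sums below one and independent non-Gaussian shocks. The panel may be much too short to reveal the network itself. The procedure is convex and its sampling error has the minimax rate.

Our results are theoretical. The programs are large, and their tuning constants depend on the constants in the assumptions. Fast solvers, data-driven tuning and finite-sample performance remain to be studied.

## Appendix A. Proofs

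**Proof of Lemma 1.** The row sum bound follows from $L=\sum_{k\ge0}W^k$. The vector $g=Le_j$ satisfies $g=e_j+Wg$, so $|g_i|\le\alpha\|g\|_\infty$ for $i\ne j$. Hence $\|g\|_\infty=|g_j|$. Moreover $|g_j-1|\le\alpha|g_j|$, which gives $g_j\ge(1+\alpha)^{-1}$. ∎

**Preliminaries for Theorem 1.** We drop the time index. A vector is called *bounded* if its $\ell_1$ norm is at most a constant. All constants here, including those in $O(\cdot)$, depend only on $\alpha$, $C_0$, $\bar q$ and $\phi$.

Let
$$
B=\begin{pmatrix}I-W&-A\\0&I\end{pmatrix},\qquad
B^{-1}=\begin{pmatrix}L&LA\\0&I\end{pmatrix},\qquad
\chi=\begin{pmatrix}\Lambda f\\x\end{pmatrix}.
$$
Both matrices have bounded absolute row sums, and $u=Bz=\chi+(\epsilon',0')'$. Let $\ell_i'$ be row $i$ of $B^{-1}$. Then $\ell_i$ is bounded, $z_i=\ell_i'u$ and $B'\ell_i=e_i$.

We view arrays as trilinear forms and change coordinates by setting
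$$
\mathcal S(\xi,\xi^*,\xi^{**})=S(B'\xi,B'\xi^*,B'\xi^{**}).
$$
By multilinearity of cumulants and Assumption 2(i), $\mathcal S=\mathcal D+\mathcal F$, where
$$
\mathcal D(\xi,\xi^*,\xi^{**})=\sum_{l\le n}s_l\,\xi_l\xi_l^*\xi_l^{**},\qquad s_l=\mathrm{cum}_q(\epsilon_l)L_{jl}^{q-3},
$$
$$
\mathcal F(\xi,\xi^*,\xi^{**})=\mathrm{cum}(\chi'\xi,\chi'\xi^*,\chi'\xi^{**},\chi'\ell_j,\dots,\chi'\ell_j).
$$
By Assumption 2(ii), $|s_l|\le C$.

We next construct diversified portfolios that replicate the factors. The convex set $\mathcal K=\{g\in\mathbb R^n:\|g\|_1\le1,\ \|g\|_\infty\le1/m\}$ has support function $\|\cdot\|_{(m)}$. The support function of $\Lambda'\mathcal K$ at $c$ is therefore $\|\Lambda c\|_{(m)}\ge\phi|\lambda_l'c|$. By the separating hyperplane theorem, $\phi\lambda_l\in\Lambda'\mathcal K$ for every $l$. Hence there is an $n\times n$ matrix $P_0$ with
$$
\Lambda'P_0=\Lambda',\qquad\|P_0e_l\|_1\le1/\phi,\qquad\|P_0\|_{\max}\le1/(\phi m).
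$$

Put $P=\mathrm{diag}(P_0,I_p)$, and $d_l=e_l-Pe_l$ for $l\le n$. For every $\xi$ we have $\chi'P\xi=\chi'\xi$, and the first $n$ coordinates of $P\xi$ are $O(\|\xi\|_1/m)$. It follows that
$$
\mathcal S(P\xi,\xi^*,\xi^{**})=\mathcal F(\xi,\xi^*,\xi^{**})+O(\|\xi\|_1\|\xi^*\|_1\|\xi^{**}\|_1/m), \tag{6}
$$
$$
\mathcal S(d_l,\xi^*,\xi^{**})=s_l\xi_l^*\xi_l^{**}+O(\|\xi^*\|_1\|\xi^{**}\|_1/m). \tag{7}
$$
Also, $d_l$ is bounded and $\|d_l-e_l\|_\infty=O(1/m)$. If $r=0$ we take $P_0=0$, and all these errors vanish.

Finally, for any vector $b$, constraint (c) implies
$$
\big\|(b'U_ib)_{i\le n}\big\|_{(m)}\le b'V_0b+\frac1m\sum_{i=1}^nb'V_ib\le a\,b'U_jb. \tag{8}
$$

**Proof of Theorem 1(i).** Define $\mathcal U$ from $U$ as $\mathcal S$ was defined from $S$. Let $\mathcal R=(B')^{-1}RB'$ and $\eta=\rho+M(\Delta+1/m)$. Then $\|\mathcal R\xi\|_1\le CM\|\xi\|_1$. Since $\|U_i-S_iR\|_{\max}\le\rho+M\Delta$, for bounded arguments we have
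$$
\mathcal U(\xi,\xi^*,\xi^{**})=\mathcal S(\xi,\xi^*,\mathcal R\xi^{**})+O(\eta). \tag{9}
$$
Note also that $\mathcal U(\ell_i,\xi,\xi)=b'U_ib$ with $b=B'\xi$.

*Step 1: the other idiosyncratic shocks.* For $l\le n$, put $\mu_l=s_l(\mathcal Rd_l)_l$. By (7) and (9), for bounded $\xi$,
$$
\mathcal U(d_l,\xi,d_l)=\mu_l\xi_l+O(\eta),\qquad
\mathcal U(d_l,d_l,\xi)=s_l(\mathcal R\xi)_l+O(\eta). \tag{10}
$$
The two left-hand sides are equal because $U$ is symmetric. Thus, uniformly in $l$,
$$
s_l(\mathcal R\xi)_l=\mu_l\xi_l+O(\eta). \tag{11}
$$

Constraint (b) gives $|\mathcal U(\ell_l,d_l,d_l)|\le\mathcal U(\ell_j,d_l,d_l)$. For $l\ne j$, the first equation in (10) and Lemma 1 then yield
$$
|\mu_l|L_{ll}\le|\mu_l||L_{jl}|+O(\eta)\le\alpha|\mu_l|L_{ll}+O(\eta).
$$
Hence $\mu_l=O(\eta)$ for all $l\ne j$. Using (11) and $\sum_lL_{jl}^2\le C$, we obtain for $i\le n$
$$
\mathcal D(\ell_j,\ell_j,\mathcal R\ell_i)=\sum_{l\le n}L_{jl}^2\,s_l(\mathcal R\ell_i)_l=\mu_jL_{jj}^2L_{ij}+O(\eta). \tag{12}
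$$

*Step 2: the factors and the controls.* Let $\pi=P\ell_j$, which is bounded, and let $\nu_i=\mathcal U(\ell_i,\pi,\pi)$ for $i\le N$. By symmetry, (6) and (9), this quantity has two expressions:
$$
\nu_i=\mathcal F(\ell_j,\ell_i,\mathcal R\pi)+O(\eta),\qquad
\nu_i=\mathcal F(\ell_j,\ell_j,\mathcal R\ell_i)+O(\eta). \tag{13}
$$

The linear functional $\xi\mapsto\mathcal F(\ell_j,\xi,\mathcal R\pi)$ depends on $\xi$ only through $\chi'\xi$. Its coefficient vector is therefore $((\Lambda c)',c_x')'$ for some $c\in\mathbb R^r$ and $c_x\in\mathbb R^p$. The first expression in (13) becomes
$$
\nu_i=(\Gamma c+LAc_x)_i+O(\eta)\quad(i\le n),\qquad
\nu_{n+i}=(c_x)_i+O(\eta)\quad(i\le p).
$$
Constraint (a) gives $\nu_{n+i}=0$, so $\|c_x\|_\infty=O(\eta)$. Since $LA$ has bounded absolute row sums, $\nu_i=(\Gamma c)_i+O(\eta)$ for $i\le n$.

Assumption 3 and inequality (8) with $b=B'\pi$ now give
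$$
\psi\|\Gamma c\|_\infty\le\|\Gamma c\|_{(m)}\le a\nu_j+O(\eta)\le a\|\Gamma c\|_\infty+O(\eta).
$$
Thus $\|\Gamma c\|_\infty=O(\bar\eta)$, where $\bar\eta=\eta/(\psi-a)\ge\eta$. By the second expression in (13),
$$
\mathcal F(\ell_j,\ell_j,\mathcal R\ell_i)=O(\bar\eta). \tag{14}
$$

*Step 3: conclusion.* Combining (9), (12) and (14),
$$
U_{ijj}=\mathcal U(\ell_j,\ell_j,\ell_i)=\mu_jL_{jj}^3h_{ij}+O(\bar\eta).
$$
Taking $i=j$ and using $U_{jjj}=h_{jj}=1$ gives $\mu_jL_{jj}^3=1+O(\bar\eta)$. Since $|h_{ij}|\le1$, the claim follows. ∎

**Proof of Theorem 1(ii).** By Lemma 1, $|s_j|\ge c_0/C$. Let $\bar h=(h_j',0')'\in\mathbb R^N$ and set
$$
b^*=\frac{B'd_j}{s_jL_{jj}^2},\qquad R=b^*\bar h',\qquad U=\bar h^{\otimes3}.
$$
Then $\|Re_l\|_1\le\|b^*\|_1\le C/c_0\le M$ and $U_i=\bar h_i\bar h\bar h'$. Constraints (a) and (b) hold because $|\bar h_i|\le\bar h_j=1$.

Let $\vartheta$ be the $m$th largest of the $|h_{ij}|$. Take $V_0=\vartheta\bar h\bar h'$ and $V_i=(|h_{ij}|-\vartheta)_+\bar h\bar h'$. Constraint (c) holds because
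$$
\vartheta+\frac1m\sum_i(|h_{ij}|-\vartheta)_+=\|h_j\|_{(m)}\le a.
$$
Finally, $(\ell_i)_j=L_{jj}\bar h_i$, so (7) gives
$$
S(e_i,e_k,b^*)=\bar h_i\bar h_k+O(M/m). \tag{15}
$$
The objective at this point is therefore at most $M\Delta+CM/m$. ∎

**Proof of Proposition 1.** Let $\zeta_1,\zeta_2,\epsilon_2,\dots,\epsilon_n$ be independent with the distribution in Theorem 3. Put
$$
y_1=\zeta_1+\zeta_2,\qquad y_i=\alpha\zeta_g+\epsilon_i\quad(i\in I_g,\ g=1,2).
$$
For either value of $g$, this is model (1) with $\epsilon_1=\zeta_g$, $f=\zeta_{3-g}$, $W_{i1}=\alpha$ for $i\in I_g$, and no other links. The loading vector $\Lambda$ equals $1$ in position $1$, $-\alpha$ on $I_g$ and $\alpha$ on $I_{3-g}$. In this representation $h_1=h^{(g)}$ and $\Gamma=h^{(3-g)}$, and the assumptions hold as stated. ∎

**Proof of Lemma 2.** (i) Each $z_{it}$ is a combination, with bounded $\ell_1$ norm, of the variables in Assumption 4(ii). Its $L^k$ norm is therefore at most $Ck^{1/\gamma_2}$ for all $k\ge1$. By Hölder's inequality, a centered product $X_t$ of at most $\bar q$ coordinates satisfies the tail bound of Assumption 4(ii) with exponent $\gamma_2/\bar q$ and a different scale. It also satisfies the mixing bound.

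For such a sequence, Theorem 1 and Remarks 1 and 3 of Merlevède et al. (2011) imply that, for $T\ge4$ and $s>1$,
$$
\Pr\Big(\Big|\sum_{t\le T}X_t\Big|\ge s\Big)\le Te^{-s^\gamma/C}+2e^{-s^2/(CT)}.
$$
Take $s=C'\sqrt{T\log N}$. The condition on $T$ gives $(T\log N)^{\gamma/2}\ge\log N$, and this quantity also exceeds a constant multiple of $\log T$. For $C'$ large, a union bound over at most $\bar qN^{\bar q}$ products controls all sample moments with the stated probability.

(ii) Use $J=\lceil C'\log N\rceil$ blocks of length $\lfloor T/J\rfloor$. By Chebyshev's inequality, each block mean is within $C\sqrt{J/T}$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median is outside this range with probability at most $e^{-J/8}$. Apply the same union bound.

In both cases the cumulants are fixed polynomials in bounded moments, so they inherit the error bound. ∎

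**Proof of Theorem 2 and Corollary 1.** Work on the event of Lemma 2. If $\|h_j\|_{(m)}\le a$, apply Theorem 1(ii) at the order given by Assumption 2(iii). This gives $\hat\rho_j\le K\delta$. Whenever $\hat\rho_j\le K\delta$, Theorem 1(i), applied at the selected order, gives $\|\hat h_j-h_j\|_\infty\le C\delta$. This proves (i).

For (ii), suppose first that $\hat\rho_j\le K\delta$. Then $|\hat v_j-v_j|\le C\delta$. Inequality (8) with $b=e_j$ gives $\hat v_j\le\|\hat h_j\|_{(m)}\le a$, so truncating $v_j$ at $a$ does not increase the error. If instead $\hat\rho_j>K\delta$, then $\|h_j\|_{(m)}>a$. By hypothesis this requires $m=n$, so $v_j>a=\hat v_j$.

The corollary follows because its conditions make the error in (ii) smaller than $\tau/4$. ∎

**Proof of Theorem 3.** Let $\zeta$ have the stated distribution. Its variance is below $2$ and its third cumulant is $2/27$. Because it contains an independent standard normal component, the data processing inequality gives, for every constant $b$,
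$$
\mathrm{KL}(\zeta+b\,\|\,\zeta)\le b^2/2. \tag{16}
$$

Partition $\{2,\dots,n\}$ into a set $F$ of size $\lceil n/2\rceil$ and a set $J$. Network $0$ has $W_{i1}=\alpha$ for $i\in F$ and no other links. For $j\in J$, network $j$ adds the link $W_{1j}=d$, where $0<d\le\alpha$. In network $j$,
$$
v_1\ge\frac\alpha2,\qquad v_j\ge\frac1n+\frac{\alpha d}2,\qquad v_i=\frac1n\quad(i\notin\{1,j\}).
$$

Networks $j$ and $0$ differ only in the conditional distribution of $y_1$ given the series in $J$, which is shifted by $dy_j$. By (16), the divergence between the two distributions of the sample is at most $Td^2$. By Fano's inequality, any rule for identifying $j$ has average error probability at least
$$
1-\frac{Td^2+\log2}{\log|J|}.
$$
This is at least $1/2$ when $Td^2\le(\log n)/4$ and $n$ is large.

For (i), take $d=\min\{\alpha,\sqrt{\log n/(4T)}\}$. An estimator with largest error below $\alpha d/4$ identifies $j$ as the maximizer of $\tilde v$ over $J$. For (ii), take $d=2\tau/\alpha$ and $c\le\alpha^2/16$. Network $j$ is then $\tau$-separated with $G=\{1,j\}$. ∎

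**Proof of Theorem 4.** Condition on one half of the sample, and suppose that the event of Lemma 2 holds for that half. This event has probability tending to one. Expectations below refer to an observation from the other half. We use the notation of Theorem 1, now with $s_l=\mathrm E\epsilon_l^3$ and $|s_l|\ge c_0$. Put $\kappa=(s_jL_{jj}^2)^{-1}$ and $\sigma_l^2=\mathrm E\epsilon_l^2$.

*Step 1: accuracy of the estimated shock.* By (15) and Theorem 2(i), $b^*$ is feasible in (5). Let $\hat\xi=L'\hat b$. The constraints in (5) imply, for bounded $\xi$ and $\xi^*$,
$$
\mathcal S(\xi,\xi^*,\hat\xi)=\xi_j\xi_j^*/L_{jj}^2+O(\delta).
$$
First take $\xi=\xi^*=d_l$ and use (7). Then replace $\xi$ by $P\xi$ and use (6). This gives
$$
\|\hat\xi-\kappa e_j\|_\infty=O(\delta),\qquad|\mathcal F(\xi,\xi^*,\hat\xi)|\le C\delta\|\xi\|_1\|\xi^*\|_1. \tag{17}
$$

The variable $y'b^*=\kappa d_j'\epsilon$ has variance $\kappa^2\sigma_j^2+O(1/m)$. Optimality of $\hat b$ and $\|\hat\Sigma-\mathrm{Var}(y)\|_{\max}=O(\delta)$ give
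$$
\sum_l\hat\xi_l^2\sigma_l^2+\|\Lambda'\hat\xi\|_2^2=\mathrm{Var}(\hat b'y)\le\kappa^2\sigma_j^2+O(\delta).
$$
Since $\hat\xi_j=\kappa+O(\delta)$, it follows that
$$
\|\Lambda'\hat\xi\|_2^2=O(\delta),\qquad\mathrm E(\hat b'y-\kappa\epsilon_j)^2=O(\delta). \tag{18}
$$
Every moment of $\hat b'y-\kappa\epsilon_j$ is bounded by Assumption 4(ii). By interpolation, every absolute moment tends to zero.

*Step 2: bias.* Let $g=w'y-\theta y_j=\omega'u$, where $\omega=L'(w-\theta e_j)$. The vector $\omega$ is bounded and $\omega_j=0$, so $\mathrm E(g\epsilon_j^2)=0$.

Set $\xi^\circ=\Lambda(\Lambda'\Lambda)^{-1}\Lambda'\hat\xi$. Then $\Lambda'\xi^\circ=\Lambda'\hat\xi$, and (18) gives $\|\xi^\circ\|_1\le\sqrt n\|\xi^\circ\|_2=O(\delta^{1/2})$. By (17),
$$
\mathrm E(gZ)=\sum_{l\neq j}s_l\omega_l\hat\xi_l^2+\mathcal F(\omega,\xi^\circ,\hat\xi)=O(\delta^{3/2}).
$$
The rate conditions make this $o(T^{-1/2})$.

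*Step 3: limit distribution.* On each half, $T^{-1/2}\sum_tg_t(Z_t-\kappa^2\epsilon_{jt}^2)$ has conditional mean $o(1)$ by Step 2 and conditional variance $o(1)$ by Step 1. Similarly, $T^{-1}\sum_tZ_ty_{jt}=\kappa^2L_{jj}s_j+o_p(1)$ over the full sample. Therefore
$$
\sqrt T(\hat\theta-\theta)=\frac{1}{L_{jj}s_j\sqrt T}\sum_tg_t\epsilon_{jt}^2+o_p(1).
$$
The infeasible estimator has the same expansion. Step 1 and the consistency of $\hat\theta$ also give $T\,\widehat{\mathrm{se}}^2=\mathrm E(g^2\epsilon_j^4)/(L_{jj}s_j)^2+o_p(1)$. Lyapunov's central limit theorem completes the proof. ∎

**Proof of Proposition 2.** Let the $\zeta_i$ be i.i.d. with the distribution in Theorem 3, rescaled to unit variance. Model $j$ is
$$
y_j=\zeta_j,\qquad y_1=\alpha y_j+\sqrt{1-\alpha^2}\,\zeta_1,\qquad y_i=\alpha y_1+\sqrt{1-\alpha^2}\,\zeta_i\quad(i\notin\{1,j\}).
$$
All variances are one. For distinct $i,l\ge2$ we have $\mathrm{Cov}(y_1,y_i)=\alpha$ and $\mathrm{Cov}(y_i,y_l)=\alpha^2$, whatever the value of $j$. Every entry of $h_j$ is at least $\alpha^2$, whereas $h_i=e_i$ for $i\notin\{1,j\}$. ∎

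**Proof of Proposition 3.** In both networks, let $y_1=\epsilon_1$ and $y_i=\alpha y_1+\epsilon_i$ for $i\ge3$. In the first, let $y_2=\alpha^2y_1+\epsilon_2$. In the second, let
$$
y_2=\frac{\alpha}{n-2}\sum_{i\ge3}y_i+\epsilon_2=\alpha^2y_1+\alpha\bar\epsilon+\epsilon_2,
$$
where $\bar\epsilon$ is the average of $\epsilon_3,\dots,\epsilon_n$. Conditional on the other series, the two distributions of $y_2$ differ by the shift $\alpha\bar\epsilon$. By (16), the divergence between the two distributions of the sample is at most $T/(n-2)$. Pinsker's inequality gives the result. ∎
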